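# Query Optimal Algorithm for Noisy Submodular Maximization over Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a monotone submodular function over a matroid when every evaluation is noisy. The learner must return an independent set of expected value at least $(1-1/e)\,\mathrm{OPT}-\varepsilon$. For every matroid with two disjoint bases, we prove that $\Theta(\lambda/\varepsilon^2)$ evaluations are necessary and sufficient. Here $\lambda$ is the value of the convex program that Madhavan, Maiti, Sinha and Barman introduced for exploring two-stage causal MDPs, applied to the bases of the matroid. With $n$ elements and rank $k$ we always have $\lambda\le nk$. The best earlier bound known to us is $\widetilde O(nk^2/\varepsilon^2)$, even for a cardinality constraint.

## 1 Introduction

Submodular functions are a standard model of diminishing returns, and matroids are a standard model of quotas. With exact function values, maximizing a monotone submodular function over a matroid is well understood. The ratio $1-1/e$ is achievable [1], and no better constant is possible with polynomially many evaluations [2].

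Often a set can be evaluated only by trying it, and the outcome is noisy. For a stylized example, consider a health agency that selects outreach programs subject to a quota in each district. The programs overlap in whom they reach. A pilot runs one selection and yields one noisy figure, such as total uptake. How many pilots are needed, and how does this number depend on the quotas?

The usual approach repeats the queries of a noiseless algorithm. Each of the $k$ selected elements may contribute error $\varepsilon/k$, so each query is repeated about $k^2/\varepsilon^2$ times. Even an algorithm with linearly many queries then uses $nk^2/\varepsilon^2$ evaluations. To our knowledge, the literature has not determined whether this cost is necessary, even for a cardinality constraint.

We answer the question matroid by matroid, in terms of a parameter that coincides with that of Madhavan et al. [3]. In their two-stage causal MDP, a learner cannot visit states directly. It chooses frequencies for first-stage interventions, and these induce frequencies for the states. Each state carries independent Bernoulli variables, so one reward is informative about many variables. A convex program selects the frequencies, and its value $\lambda$ governs the simple regret.

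Our problem has the same form. Bases play the role of interventions, and elements are reached only through bases. Randomly thinning a base makes one evaluation informative about all its elements. We show that the resulting $\lambda$ is the query complexity, up to constants.

### 1.1 Additional Related Work

Singla et al. [4] study the greedy algorithm with noisy evaluations. Fourati et al. [5, Corollary 1] obtain $\widetilde O(nk^2/\varepsilon^2)$ evaluations for a cardinality constraint.

Much of the literature, beginning with [6], measures cumulative $(1-1/e)$-regret over $T$ rounds. The bound $\widetilde O(n^{1/3}k^{2/3}T^{2/3})$ is due to [5] for a cardinality constraint, and to Wan and Zhang [7] for adversarial rewards over matroids. Aggarwal [8] obtains $\widetilde O(n^{1/5}k^{4/5}T^{4/5})$ for matroids with noisy rewards. Nikolaou and Terzi [9] reduce the dependence on $T$ to $\sqrt T$ for a cardinality constraint; see also [10]. Tajdini et al. [11] prove lower bounds against a different benchmark, based on the greedy solution.

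Several of our ingredients are borrowed.

- The weight $e^{t-1}$ in Lemma 3 comes from non-oblivious local search [12] and its continuous form [13]. Wan et al. [14] estimate the resulting gradient from bandit feedback, and theirs is the closest algorithmic predecessor.
- Reusing one reward for many independent variables is the principle of parallel causal bandits [15]. The arcsine law serves a similar purpose in fingerprinting [16] and in Shapley value estimation [17].
- Square-root regularization is familiar from semi-bandits [18], and optimistic bonuses from Exp3.P [19].

### 1.2 Our Contributions

For every matroid, we give an algorithm with simple regret at most $32\sqrt{\lambda/T}$ after $T$ evaluations (Theorem 1). If the matroid is representable over $\mathbb C$, the algorithm can be run using only independent sets as queries. This covers uniform, partition, laminar, transversal and graphic matroids.

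We prove a matching lower bound for every matroid with two disjoint bases (Theorem 2 and Corollary 2). It applies to adaptive algorithms with unlimited computation that may query arbitrary sets. For the remaining matroids, both bounds hold with truncated versions of $\lambda$.

For representable matroids we also obtain cumulative regret $O(\lambda^{1/3}T^{2/3})$ (Corollary 1). On these matroids it improves [5, 7] by a factor of at least $k^{1/3}$. For very long horizons, $\sqrt T$ bounds such as [9] are smaller.

## 2 Notation and Preliminaries

The learner knows a matroid $\mathcal M$ on $[n]$ of rank $k\ge1$. We assume that loops have been deleted. The base polytope $\mathcal P$ is the convex hull of the indicator vectors $\mathbf 1_B$ of the bases.

The unknown function $f:2^{[n]}\to[0,1]$ is monotone and submodular. Write $S+j:=S\cup\{j\}$, $S-j:=S\setminus\{j\}$ and $f(j\mid S):=f(S+j)-f(S)$.

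A query $S\subseteq[n]$ returns a reward $R$. Given the past and the learner's choices, $R$ has mean $f(S)$ and second moment at most $2$. This includes $\{0,1\}$ rewards and additive noise of variance one.

After $T\ge1$ queries the learner returns an independent set $\widehat S$. With $\alpha:=1-1/e$, its simple regret is
$$\mathrm{Regret}_T:=\alpha\,\mathrm{OPT}-\mathbb E f(\widehat S),\qquad \mathrm{OPT}:=\max_{I\text{ independent}}f(I).$$
We count queries, and we treat convex programs as solved exactly.

For a set $B$, let $B(t)$ retain each element of $B$ independently with probability $t$.

**Definition 1.** A *sampler* for $x\in\mathcal P$ is a random set $B$ with $\mathbb P\{j\in B\}=x_j$ such that
$$\mathbb E\big[\mathbf 1\{j\in B\}\,h(B-j)\big]\ \ge\ x_j\,\mathbb E\,h(B-j)\tag{1}$$
for every $j$ and every non-increasing set function $h$. It is *feasible* if $B$ is always a base.

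Condition (1) is the weak negative regression property of Qiu and Singla [20]. The *product sampler* includes each $j$ independently with probability $x_j$, and it satisfies (1) with equality.

The product sampler need not be feasible, so we use *swap rounding* [21]. Given $x\in\mathcal P$, this procedure makes no queries and outputs a random base $B'$. For every submodular $f$ it satisfies $\mathbb E f(B')\ge\mathbb E f(B)$, where $B$ is the product sampler for $x$.

**Lemma 1.** If $\mathcal M$ is representable over $\mathbb C$, then every $x\in\mathcal P$ has a feasible sampler.

The proof is in Appendix C.

| Notation | Explanation |
|---|---|
| $\mathcal P$ | Base polytope |
| $H(x)$ | $\sum_j\sqrt{x_j}$ |
| $u$ | Maximizer of $H$ over $\mathcal P$ |
| $L_\rho$ | $\{j: u_j\le\rho\}$ |
| $\lambda_\rho$ | $\big(\sum_{j\in L_\rho}\sqrt{u_j}\big)^2$ |

## 3 Main Algorithm and its Analysis

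Let $P$ be the matrix whose rows are the vectors $\mathbf 1_B$. A frequency vector $\varphi$ over the bases induces element frequencies $P^\top\varphi\in\mathcal P$. With $\circ$ denoting a coordinatewise power, define
$$\lambda:=\min_\varphi\Big\|P\,(P^\top\varphi)^{\circ-\frac12}\Big\|_\infty^2=\min_{x\in\mathcal P}\ \max_{\text{bases }B}\Big(\sum_{j\in B}x_j^{-1/2}\Big)^2.\tag{2}$$
This is the parameter of [3] for the transition matrix $P/k$, with every causal parameter equal to $k$.

The next lemma, proved in Appendix A, describes the solution. Part (a) is an equivalence in the style of Kiefer and Wolfowitz [22]. The vector $u$ is Fujishige's lexicographically optimal base [23], and the structure behind (b) and (c) is classical.

**Lemma 2.** The maximizer $u$ is unique and has positive coordinates. Moreover:

(a) $\sqrt\lambda=H(u)\le\sqrt{nk}$, and $u$ attains the minimum in (2).

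(b) Let $B^*$ be any random base with marginals $u$, and let $I\subseteq L_\rho$ be independent. Then $I\cup(B^*\setminus L_\rho)$ is independent almost surely, and $\sum_{j\in I}u_j^{-1/2}\le\sqrt{\lambda_\rho}$. The restriction $\mathcal M|L_\rho$ has parameter $\lambda_\rho$.

(c) If $\mathcal M$ has $d$ disjoint bases, then $u_j\le1/d$ for all $j$.

The algorithm starts from the solution of (2). It then solves the equivalent program $\max H$ again in every round, tilted toward the elements that have looked valuable.

> **Algorithm 1: Tilted Convex Exploration**
>
> **Input:** budget $T$. Set $V=20$ and $\eta=1/(2\sqrt{VT})$.
>
> For $s=1,\dots,T$:
> 1. Compute $x^s=\arg\max_{x\in\mathcal P}\ \big\{2H(x)+\eta\sum_{r<s}\langle\tilde g^r,x\rangle\big\}$.
> 2. Draw $B^s$ from a sampler for $x^s$.
> 3. Obtain $\hat g^s$ from Algorithm 2 with input $(x^s,B^s)$.
> 4. Set $\tilde g^s_j=\min\Big\{\hat g^s_j,\ \dfrac1{4\eta\sqrt{x^s_j}}\Big\}+\dfrac{\eta V}{\sqrt{x^s_j}}$ for every $j$.
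>
> Draw $s$ uniformly from $[T]$. **Return** $B^s$ if feasible samplers were used. If product samplers were used, return the swap rounding of $x^s$.

> **Algorithm 2: Estimate Effects**
>
> **Input:** $x$ and $B$.
> 1. Draw $t\in(0,1)$ with density $p(t)=1/\big(\pi\sqrt{t(1-t)}\big)$.
> 2. Query $S=B(t)$ and observe $R$.
> 3. **Return** $\hat g_j=R\cdot\dfrac{e^{t-1}}{p(t)}\cdot\dfrac{\mathbf 1\{j\in B\}}{x_j}\cdot\dfrac{\mathbf 1\{j\in S\}-t}{t(1-t)}$ for every $j$.

Every $x^s$ has positive coordinates, because $\mathcal P$ contains a positive vector and the square root has infinite slope at zero.

**Remark 1.** Algorithm 2 is itself a two-stage experiment. State $t$ carries independent Bernoulli$(t)$ variables, and observing their effects costs variance $m(t)=1/(t(1-t))$. The density $p\propto\sqrt m$ minimizes the convex objective $\int m/p$. For the uniform density this integral diverges.

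Elements with $u_j>\alpha$ turn out to need no exploration, so we preprocess as follows. Let $Q:=B^*\setminus L_\alpha$, with $B^*$ as in Lemma 2. Run Algorithm 1 on $\mathcal M|L_\alpha$, adding a fresh copy of $Q$ to each query and to the output. If $L_\alpha$ is empty, return $Q$.

**Theorem 1.** For every matroid and every $T\ge1$, Algorithm 1 with this preprocessing achieves
$$\mathrm{Regret}_T\le32\sqrt{\lambda_\alpha/T}\le32\sqrt{\lambda/T}.$$
If $\mathcal M$ is representable over $\mathbb C$, the same bound is achieved by querying only independent sets.

### 3.1 Proof of Theorem 1

We first bound the suboptimality of a sampler by a linear function of its marginals. We then show that one query estimates this linear function, and that the tilted program optimizes it. The preprocessing is handled last.

Fix a positive $x\in\mathcal P$ and a sampler $B$ for it. Define
$$d_j(t):=\mathbb E\big[f(j\mid B(t)-j)\ \big|\ j\in B\big],\qquad g_j:=\int_0^1e^{t-1}d_j(t)\,dt .$$

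**Lemma 3.** For every base $O$,
$$\alpha f(O)+(1-\alpha)f(\emptyset)-\mathbb E f(B)\le\langle g,\mathbf 1_O-x\rangle .$$

*Proof.* Let $\Phi(t):=\mathbb E f(B(t))$. Given $B$, this expectation is multilinear in the retention probabilities of the elements. Differentiating gives
$$\Phi'(t)=\mathbb E\sum_{j\in B}f(j\mid B(t)-j)=\sum_jx_jd_j(t).$$

By submodularity, $h(A):=\mathbb E f(j\mid A(t))$ is non-increasing on subsets of $[n]-j$. Condition (1), followed by monotonicity of $f$, gives
$$d_j(t)\ge\mathbb E f(j\mid B(t)-j)\ge\mathbb E f(j\mid B(t)).$$
Summing over $O$ and using submodularity and monotonicity,
$$\sum_{j\in O}d_j(t)\ge\mathbb E\big[f(B(t)\cup O)-f(B(t))\big]\ge f(O)-\Phi(t).$$
Therefore
$$\langle g,\mathbf 1_O-x\rangle\ge\int_0^1e^{t-1}\big(f(O)-\Phi(t)-\Phi'(t)\big)\,dt=\alpha f(O)-\Phi(1)+e^{-1}\Phi(0).$$
Finally, $\Phi(1)=\mathbb E f(B)$ and $\Phi(0)=f(\emptyset)$. ∎

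**Lemma 4.** The output of Algorithm 2 satisfies $\mathbb E\hat g_j=g_j$ and $\mathbb E\hat g_j^2\le20/x_j$.

*Proof.* Condition on $t$ and on a set $B$ containing $j$. Then $\mathbf 1\{j\in S\}$ is Bernoulli$(t)$ and independent of $S-j$. Hence
$$R\cdot\frac{\mathbf 1\{j\in S\}-t}{t(1-t)}$$
has mean $\mathbb E[f(j\mid S-j)\mid B,t]$ and second moment at most $2/(t(1-t))$.

The event $j\in B$ has probability $x_j$. Averaging over $B$ and $t$ gives
$$\mathbb E\hat g_j^2\le\frac2{x_j}\int_0^1\frac{dt}{p(t)\,t(1-t)}=\frac{2\pi^2}{x_j}\le\frac{20}{x_j}.$$
In particular $\hat g_j$ is integrable, and the same averaging gives $\mathbb E\hat g_j=g_j$. ∎

The next lemma is the usual regularized-leader inequality. We prove it in Appendix B.

**Lemma 5.** If $\eta\sqrt{x_j^s}\,\tilde g_j^s\le\frac12$ for all $s$ and $j$, then for every $y\in\mathcal P$,
$$\sum_{s=1}^T\langle\tilde g^s,y-x^s\rangle\le\frac{2\sqrt\lambda}\eta+2\eta\sum_{s=1}^T\sum_j(x_j^s)^{3/2}(\tilde g_j^s)^2 .$$

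Write $\mathbb E_s$ for expectation given the history before round $s$.

**Lemma 6.** Run Steps 1 and 4 of Algorithm 1 with any $V>0$ and with $\eta=1/(2\sqrt{VT})$. Suppose $\mathbb E_s\hat g^s=g^s$ and $\mathbb E_s(\hat g_j^s)^2\le V/x_j^s$. Then for every fixed $y\in\mathcal P$,
$$\mathbb E\sum_{s=1}^T\langle g^s,y-x^s\rangle\le7\sqrt{\lambda VT}.$$

*Proof.* We drop the superscript $s$. Since $\eta^2V\le1/4$, Step 4 gives $\eta\sqrt{x_j}\,\tilde g_j\le\frac14+\frac14$. So Lemma 5 applies.

For $c>0$ and real $a$, we have $0\le a-\min\{a,c\}\le a^2/(4c)$. Clipping therefore lowers the mean of $\hat g_j$ by at most $\eta V/\sqrt{x_j}$, which equals the bonus. Thus
$$g_j\le\mathbb E_s\tilde g_j\le g_j+\eta V/\sqrt{x_j}.$$
We have $y\ge0$, and $H(x)\le\sqrt\lambda$ by Lemma 2(a). It follows that
$$\langle g,y-x\rangle\le\mathbb E_s\langle\tilde g,y-x\rangle+\eta V\sqrt\lambda .\tag{3}$$

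Clipping does not increase absolute values. By the triangle inequality in $L^2$,
$$\mathbb E_s\tilde g_j^2\le\frac V{x_j}\big(1+\eta\sqrt V\big)^2\le\frac{9V}{4x_j},\qquad\text{so}\qquad\mathbb E_s\sum_jx_j^{3/2}\tilde g_j^2\le\frac94V\sqrt\lambda .$$
Together with (3) and Lemma 5, this bounds the sum in the statement by
$$\sqrt\lambda\Big(\frac2\eta+\frac{11}2\eta VT\Big)=\frac{27}4\sqrt{\lambda VT}.\qquad∎$$

Combine Lemmas 3, 4 and 6, and note that $7\sqrt{20}<32$. With either kind of sampler, the output of Algorithm 1 has expected value at least $\frac1T\sum_s\mathbb E f(B^s)$. Hence, without preprocessing,
$$\mathbb E f(\widehat S)\ge\alpha f(O)+(1-\alpha)f(\emptyset)-32\sqrt{\lambda/T}\tag{4}$$
for every base $O$. By monotonicity, (4) also holds for every independent $O$.

It remains to analyze the preprocessing. Let $D:=[n]\setminus L_\alpha=\{j_1,\dots,j_m\}$, and define $f'(S):=\mathbb E f(S\cup Q)$ for $S\subseteq L_\alpha$. This function is monotone and submodular with values in $[0,1]$. Querying $S\cup Q$ is a valid noisy query to $f'$.

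By submodularity,
$$f(S\cup Q)\ge f(S)+\sum_{i=1}^m\mathbf 1\{j_i\in Q\}\,f\big(j_i\mid S\cup\{j_1,\dots,j_{i-1}\}\big).$$
Each $j_i$ lies in $Q$ with probability greater than $\alpha$, and the marginal values are nonnegative. Therefore
$$f'(S)\ge(1-\alpha)f(S)+\alpha f(S\cup D).\tag{5}$$

Let $O$ be optimal for $f$, and put $O'=O\cap L_\alpha$. Apply (5) to $O'$ and to $\emptyset$. Since $f(O')+f(D)\ge f(O'\cup D)\ge f(O)$, we get
$$\alpha f'(O')+(1-\alpha)f'(\emptyset)\ge\alpha^2f(O)+\alpha(1-\alpha)\big(f(O')+f(D)\big)\ge\alpha f(O).$$
Now apply (4) to $f'$ on $\mathcal M|L_\alpha$, whose parameter is $\lambda_\alpha$. This gives the regret bound. If $L_\alpha$ is empty, (5) gives it directly.

By Lemma 2(b), adding $Q$ preserves independence, so the output is independent. If $\mathcal M$ is representable over $\mathbb C$, then so is $\mathcal M|L_\alpha$. With the samplers of Lemma 1, every query is then independent as well. This proves Theorem 1. ∎

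The same lemmas apply when the function changes between rounds.

**Corollary 1.** Let $\mathcal M$ be representable over $\mathbb C$. Let $f_1,\dots,f_T$ be monotone submodular functions into $[0,1]$, each determined by the history before its round. There is an algorithm that plays independent sets $S_s$, observes only a noisy value of $f_s(S_s)$, and satisfies
$$\mathbb E\sum_{s=1}^T\big(\alpha f_s(O)-f_s(S_s)\big)\le33\,\lambda^{1/3}T^{2/3}\qquad\text{for every base }O.$$

*Proof.* The bound is trivial if $T<\lambda$. Otherwise put $\gamma=(\lambda/T)^{1/3}$, and run Algorithm 1 on $\mathcal M$ with $V=20/\gamma$ and a modified Step 3. With probability $\gamma$, call Algorithm 2 and divide its output by $\gamma$. Otherwise play $B^s$ and set $\hat g^s=0$.

The hypotheses of Lemma 6 hold by Lemma 4, and $\mathbb E f_s(S_s)\ge\mathbb E f_s(B^s)-\gamma$. Lemmas 3 and 6 bound the regret by $\gamma T+32\sqrt{\lambda T/\gamma}=33\lambda^{1/3}T^{2/3}$. ∎

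## 4 Lower Bound

The lower bound holds separately for each matroid and for each target ratio $\beta$.

**Theorem 2.** Fix a matroid $\mathcal M$, numbers $0<\rho<\beta\le1$, and an algorithm that makes $T$ adaptive queries to arbitrary sets. Suppose the rewards have independent additive $\mathcal N(0,1)$ noise. Then there is a monotone submodular $f:2^{[n]}\to[0,1]$ with $f(\emptyset)=0$ such that
$$\beta\,\mathrm{OPT}-\mathbb E f(\widehat S)\ \ge\ \frac{(\beta-\rho)^4}{128}\,\min\Big\{1,\sqrt{\lambda_\rho/T}\Big\}.$$

**Corollary 2.** Suppose $\mathcal M$ has two disjoint bases and the noise is $\mathcal N(0,1)$. Then the minimax simple regret is $\Theta\big(\min\{1,\sqrt{\lambda/T}\}\big)$, with absolute constants. Hence $\Theta(\lambda/\varepsilon^2)$ queries are necessary and sufficient for every $\varepsilon$ below an absolute constant.

*Proof.* Lemma 2(c) gives $\lambda_{1/2}=\lambda$. Apply Theorem 1, and apply Theorem 2 with $\rho=1/2$ and $\beta=\alpha$. ∎

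### 4.1 Theorem 2: Proof Setup

We may assume $\lambda_\rho>0$, since otherwise $f=0$ suffices. Set
$$\kappa=\frac{\beta-\rho}4,\qquad\theta=\min\Big\{\frac{2\kappa^2}{\sqrt T},\ \frac1{\sqrt{\lambda_\rho}}\Big\},\qquad W=\theta\sqrt{\lambda_\rho}\le1 .$$
The solution $u$ of the convex program supplies both the weights and the prior. Let $w_j=\theta/\sqrt{u_j}$ for $j\in L_\rho$, and let $w_j=0$ otherwise. By these definitions and Lemma 2(b),
$$\sum_ju_jw_j=W,\qquad u_jw_j^2\le\theta^2,\qquad u_jw_j\le\rho w_j,\qquad w(I)\le W\ \text{ for independent }I.\tag{6}$$

Let $r(A)$ be the maximum weight of an independent subset of $A$. This weighted rank function is monotone and submodular [1]. It satisfies $r(\emptyset)=0$ and $r(j\mid A)\le w_j$. By submodularity and (6),
$$\sum_{j\in A}r(j\mid A-j)\le r(A)\le W.\tag{7}$$

For $U\subseteq[n]$, define
$$f_U(S):=\mathbb E_Z\ r\big(S\cap(U\cup Z)\big),$$
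where $Z$ contains each element independently with probability $\kappa^2$. Each $f_U$ is monotone and submodular, takes values in $[0,1]$, and vanishes at $\emptyset$.

The elements of $U$ are the valuable ones. The set $Z$ makes large queries saturate the rank function, which limits what they reveal about $U$.

We draw $U$ by including each $j$ independently with probability $\kappa u_j$. Let $\mathbb P_U$ be the law of the algorithm's transcript and output under $f_U$.

### 4.2 Proof of Theorem 2

We first show that the optimum is large on average.

**Proposition 4.1.** $\mathbb E\,\mathrm{OPT}\ge\kappa(1-\kappa)W$.

*Proof.* A maximum-weight independent subset of $U$ has value $r(U)$ under $f_U$. So $\mathrm{OPT}\ge r(U)$.

Every base $B$ satisfies $\sum_{j\in B}r(j\mid U)\ge w(B)-r(U)$. Averaging over a random base with marginals $u$ gives $\sum_ju_j\,r(j\mid U)\ge W-r(U)$.

The event $j\in U$ is independent of $U-j$. Hence, by (7),
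$$\mathbb E\,r(U)\ge\sum_j\kappa u_j\,\mathbb E\,r(j\mid U-j)\ge\kappa\,\mathbb E\sum_ju_j\,r(j\mid U)\ge\kappa\big(W-\mathbb E\,r(U)\big).$$
Thus $\mathbb E\,r(U)\ge\kappa W/(1+\kappa)\ge\kappa(1-\kappa)W$. ∎

Next we bound the sensitivity of a single query. Let $\Delta_j(U,S):=f_{U+j}(S)-f_{U-j}(S)$.

**Proposition 4.2.** For all $U$ and $S$, we have $0\le\Delta_j(U,S)\le w_j$ and $\sum_j\Delta_j(U,S)\le W/\kappa^2$.

*Proof.* If $j\notin S$, then $\Delta_j=0$. Let $A=S\cap(U\cup Z)$. For $j\in S$, membership of $j$ in $U$ matters only when $j\notin Z$. Therefore
$$\Delta_j=(1-\kappa^2)\,\mathbb E_Z\,r(j\mid A-j)\in[0,w_j].$$
For $j\in S$, the event $j\in A$ has probability at least $\kappa^2$ and is independent of $A-j$. By (7),
$$\kappa^2\sum_j\Delta_j\le\mathbb E_Z\sum_{j\in A}r(j\mid A-j)\le W.\qquad∎$$

Let $\tau_j$ be the expectation, over $U$, of the total variation distance between $\mathbb P_U$ and $\mathbb P_{U\triangle\{j\}}$.

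**Proposition 4.3.** $\sum_ju_jw_j\tau_j\le\kappa W$.

*Proof.* Let $S_1,\dots,S_T$ be the queries. For unit-variance Gaussian rewards, the divergence decomposition [24, Lemma 15.1] gives
$$\mathrm{KL}\big(\mathbb P_U\,\|\,\mathbb P_{U\triangle\{j\}}\big)=\tfrac12\,\mathbb E_{\mathbb P_U}\sum_{s=1}^T\Delta_j(U,S_s)^2 .$$
By the inequalities of Pinsker and Jensen, $\tau_j^2\le\frac14\mathbb E\sum_s\Delta_j(U,S_s)^2$. This expectation is over $U$ and a run under $\mathbb P_U$, so the measure is the same for every $j$.

By (6) and Proposition 4.2, $u_jw_j\Delta_j^2\le\theta^2\Delta_j$. Summing over $j$ and $s$, and using Proposition 4.2 again,
$$\sum_ju_jw_j\tau_j^2\le\frac{\theta^2TW}{4\kappa^2}\le\kappa^2W.$$
Since $\sum_ju_jw_j=W$, the Cauchy–Schwarz inequality gives the claim. ∎

We conclude by an averaging argument in the manner of Assouad's lemma. For each $j$,
$$\mathbb P\{j\in\widehat S\cap U\}=\kappa u_j\,\mathbb E\big[\mathbb P_{U+j}\{j\in\widehat S\}\big]\le\kappa u_j\big(\mathbb P\{j\in\widehat S\}+\tau_j\big).$$
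Multiply by $w_j$ and sum. By (6) and Proposition 4.3,
$$\mathbb E\,w(\widehat S\cap U)\le\kappa\rho\,\mathbb E\,w(\widehat S)+\kappa^2W\le\kappa(\rho+\kappa)W .$$
Since $\widehat S$ is independent, $f_U(\widehat S)\le w(\widehat S\cap U)+\kappa^2W$. Proposition 4.1 now yields
$$\mathbb E\big[\beta\,\mathrm{OPT}-f_U(\widehat S)\big]\ge\kappa W(\beta-\rho-3\kappa)=\kappa^2W\ge2\kappa^4\min\Big\{1,\sqrt{\lambda_\rho/T}\Big\}.$$
Some fixed $U$ attains at least this average, and $2\kappa^4=(\beta-\rho)^4/128$. This proves Theorem 2. ∎

## 5 Examples

We report exact values of $\lambda$ in place of experiments. Since $u$ is unique, it is invariant under every automorphism of the matroid. This determines $u$ in each case below.

| Constraint | $u_j$ | $\lambda$ |
|---|---|---|
| At most $k\le n/2$ elements | $k/n$ | $nk$ |
| Parts of sizes $n_b$, quotas $1\le k_b\le n_b/2$ | $k_b/n_b$ | $\big(\sum_b\sqrt{n_bk_b}\big)^2$ |
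| Forests in the complete graph on $v\ge4$ vertices | $2/v$ | $v(v-1)^2/2$ |

Each of these matroids is representable over $\mathbb C$ and has two disjoint bases. The complexity is therefore $\Theta(\lambda/\varepsilon^2)$ whether or not dependent sets may be queried.

The parameter can be far below $nk$. Take one part of size $k^2$ and $k-1$ parts of size two, all with quota one. Then $\lambda\le6k^2\le6n$, whereas $nk^2\ge k^4$.

## 6 Conclusion and Future Work

The convex exploration program of [3] determines the noisy query complexity of monotone submodular maximization for every matroid with two disjoint bases. Its solution gives both the algorithm's starting point and the hard distribution.

Three questions remain open.

1. For matroids not representable over $\mathbb C$, our algorithm may query dependent sets. Feasible samplers for all matroids would remove this need.
2. Without two disjoint bases, Theorems 1 and 2 can differ by more than a constant. This happens only when $\lambda_\alpha$ is dominated by elements with $u_j$ just below $1-1/e$.
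3. The lower bound uses additive noise and instances whose optimum is of order $\varepsilon$. For $\{0,1\}$ rewards the variance shrinks with the mean, and we have not determined the optimal dependence on $\varepsilon$ there.

# Appendices

## A Properties of the Convex Program

*Proof of Lemma 2.* Strict concavity of $H$ gives uniqueness. Positivity holds because $\mathcal P$ contains a positive vector and the square root has infinite slope at zero. First-order optimality reads
$$\sum_jy_ju_j^{-1/2}\le H(u)\qquad\text{for all }y\in\mathcal P.\tag{8}$$

(a) By (8), the objective in (2) at $u$ is at most $H(u)^2$. Conversely, let $x\in\mathcal P$ be positive; otherwise the objective is infinite. Bound the convex function $z^{-1/2}$ below by its tangent at $u_j$, and then use (8):
$$\max_B\sum_{j\in B}x_j^{-1/2}\ge\sum_ju_jx_j^{-1/2}\ge\sum_j\Big(\tfrac32\sqrt{u_j}-\tfrac12x_ju_j^{-1/2}\Big)\ge H(u).$$
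Since $\sum_ju_j=k$, the Cauchy–Schwarz inequality gives $H(u)\le\sqrt{nk}$.

(b) Give element $j$ the weight $u_j^{-1/2}$. Equality holds in (8) at $y=u$, so $B^*$ is almost surely a maximum-weight base.

We claim that $B^*\cap L_\rho$ spans $L_\rho$. Suppose it does not span some $j\in L_\rho$. Then the circuit of $B^*+j$ contains an element outside $L_\rho$. That element is strictly lighter than $j$, so exchanging the two increases the weight. This is a contradiction.

Thus $B^*\cap L_\rho$ is a base of $\mathcal M|L_\rho$. Replacing it by any other base of $\mathcal M|L_\rho$ gives a base of $\mathcal M$, which proves the independence claim.

It also follows that $u|_{L_\rho}$ lies in the base polytope of $\mathcal M|L_\rho$, and that replacing it by any other point of that polytope keeps $u$ in $\mathcal P$. So $u|_{L_\rho}$ maximizes $H$ for the restriction. Applying (a) and (8) to the restriction gives the other two claims.

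(c) Let $D=[n]\setminus L_{1/d}$. By the proof of (b), $\sum_{j\in D}u_j=k-\operatorname{rank}(L_{1/d})$. Every base has at least this many elements in $D$. The $d$ disjoint bases therefore give $|D|\ge d\sum_{j\in D}u_j$. Since $u_j>1/d$ on $D$, the set $D$ is empty. ∎

## B Regret of the Tilted Program

*Proof of Lemma 5.* Let $\Psi_s$ be the objective in Step 1 of round $s$. Write $x=x^s$, $z=x^{s+1}$, $\tilde g=\tilde g^s$ and $\delta_j=\sqrt{z_j}-\sqrt{x_j}$. We have the identity
$$2\sqrt{z_j}=2\sqrt{x_j}+\frac{z_j-x_j}{\sqrt{x_j}}-\frac{\delta_j^2}{\sqrt{x_j}}.$$
With first-order optimality of $x$, it gives $\Psi_s(z)\le\Psi_s(x)-\sum_j\delta_j^2/\sqrt{x_j}$.

Also $z_j-x_j=\delta_j^2+2\delta_j\sqrt{x_j}$, and $\eta\tilde g_j\le1/(2\sqrt{x_j})$ by hypothesis. Hence
$$\Psi_{s+1}(z)-\Psi_s(x)-\eta\langle\tilde g,x\rangle\le\sum_j\Big(2\eta\tilde g_j\sqrt{x_j}\,\delta_j-\frac{\delta_j^2}{2\sqrt{x_j}}\Big)\le2\eta^2\sum_jx_j^{3/2}\tilde g_j^2 .$$
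Sum over $s$ and divide by $\eta$. The claim follows from $\Psi_1(x^1)=2\sqrt\lambda$ and $\Psi_{T+1}(x^{T+1})\ge\eta\sum_s\langle\tilde g^s,y\rangle$. ∎

## C Existence of Feasible Samplers

*Proof of Lemma 1.* We use the following theorem of Lyons [25, Section 6]. If $A\in\mathbb C^{k\times n}$ has rank $k$, then the distribution on $k$-sets with probabilities proportional to $|\det A_B|^2$ is negatively associated. That is, non-decreasing functions of disjoint sets of coordinates have nonpositive covariance. In particular, this distribution satisfies (1).

Let $A$ represent $\mathcal M$. We rescale its columns to obtain the required marginals, as in [26]. For $x$ in the relative interior of $\mathcal P$, consider
$$\psi(a)=\log\sum_{\text{bases }B}|\det A_B|^2\,e^{\langle a,\mathbf 1_B-x\rangle},\qquad a\in\mathbb R^n .$$
This function is constant in directions orthogonal to $\mathcal P-x$. It tends to infinity within the span of $\mathcal P-x$. It therefore has a minimizer $a$.

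Multiply column $j$ of $A$ by $e^{a_j/2}$. The determinantal distribution of the new matrix is supported on bases and satisfies (1). The equation $\nabla\psi(a)=0$ says that its marginals are $x$.

For a boundary point $x$, take relative interior points converging to $x$, and pass to a convergent subsequence of their distributions. The limit has marginals $x$, is supported on bases, and satisfies (1). ∎
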